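# Common Hope for Two Receivers Is Undecidable in Synchronous Directed Byzantine Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In fault-free systems, simple communication structures determine when nested and common knowledge can be attained. We ask what replaces them when agents may be byzantine and knowledge is weakened to hope. Our setting is a directed network with lock-step rounds, deterministic protocols, and no signatures. We show that a protocol-independent structure, which we call a zigzag, determines exactly when some protocol guarantees a given nested hope by a given time. We then prove that common hope admits no effective criterion. Given a network and a bound $f$ on the number of faulty agents, it is undecidable whether some protocol always brings two designated receivers to common hope of an event observed by a correct source. Equivalently, it is undecidable whether byzantine broadcast from the source to these two receivers is solvable. When it is solvable, the number of rounds needed has no computable bound in terms of the number of agents.

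## 1 Introduction

One of the successes of epistemic reasoning about distributed systems [7] is the translation of states of knowledge into patterns of communication. Once such a translation is available, a coordination problem can be analyzed by inspecting a graph.

In *fault-free systems*, the translation is well understood. For asynchronous agents, Chandy and Misra [4] showed that gaining nested knowledge requires a message chain in the sense of Lamport [11]. For agents with clocks and bounded delays, Ben-Zvi and Moses [2] identified the *centipede* as the structure behind nested knowledge and the *broom* as the structure behind common knowledge.

In *byzantine systems*, this program was started by Kuznets, Prosperi, Schmid, and Fruzsa [10]. They replaced knowledge by *hope* and showed that an asynchronous agent can hope for an event only if a structure called a *multipede* is present. They doubted that sufficient conditions can be stated independently of the protocol, and they named the synchronous theory as their larger goal. Their framework has since been extended to synchronous agents [20], and Schlögl and Schmid [19] gave a sufficient condition for the belief of one asynchronous agent. This leaves open what the byzantine centipede and broom are.

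The theory of agreement suggests that the answer should be a cut condition. Reliable transmission to one receiver is governed by cuts of size $2f$ [6, 13]. Consensus among all $n$ agents of an undirected network is solvable iff $n>3f$ and the connectivity exceeds $2f$ [6, 8]. For consensus among all agents of a directed network, finite graph conditions are known both without and with signatures [21, 22]. Common knowledge, however, is a property of an arbitrary group, and the remaining agents may serve merely as relays. We show that this difference is decisive already for a group of two.

**Major contributions:** We work with lock-step rounds, deterministic protocols, and no signatures.

1. We characterize exactly when some protocol guarantees a nested hope at time $T$: every sequence of hypotheses about the faulty agents must have a *zigzag* (Theorem 5). Requiring this at all nesting depths characterizes common hope, as well as byzantine broadcast and its optimal number of rounds (Theorem 7). For any given nesting, the existence of a suitable $T$ is decidable (Corollary 6).
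2. Our main result is that attainability of common hope is undecidable for directed networks with one source and two receivers, where any $f$ agents may fail and $f$ is part of the input (Theorem 14). The same holds for byzantine broadcast, that is, for the problem of a commander and two lieutenants [12] who are connected through relays. Hence, no decidable graph condition can serve as the byzantine broom, and no effective proof method establishes all true impossibility results for this problem (Corollary 15).

The closest earlier result is due to Reznik [18], who proved that solvability of arbitrary finite tasks is undecidable for five fully connected synchronous agents with three byzantine faults. There, the task encodes the instance. Model checking common knowledge and time under perfect recall is also undecidable [14], with the environment encoding the instance. Moses and Tuttle [16] proved NP-hardness of testing common knowledge under general omissions. In our result, the task and the fault model are the classical ones, and only the graph and the number $f$ vary. The main technical step is Lemma 12, which uses a plain bound on the number of faults to make distant agents fail together.

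**Paper organization:** Sect. 2 fixes the model, and Sect. 3 replaces runs by labelled trees. Zigzags are the subject of Sect. 4. In Sect. 5, an adversary that corrupts prescribed teams is made to simulate a counter machine. Sect. 6 transfers the simulation to the threshold adversary and proves the main theorem. Sect. 7 concludes.

## 2 Runs and Systems for Synchronous Byzantine Agents

A *network* consists of a finite loop-free directed graph of *agents* and *channels*, a *source* agent $s$, a nonempty set $R$ of *receivers* other than $s$, and a family $\mathfrak F$ of *admissible faulty sets*, closed under subsets. It is an *$f$-network* if $\mathfrak F$ consists of all sets of at most $f$ agents. Our main theorem concerns $f$-networks. Other families, in the style of [9], appear in its proof.

The initial state of $s$ contains an *input* bit, where $1$ means that $s$ has observed the event of interest. All other initial states are fixed. In every round, each agent sends a message along each outgoing channel, and the message arrives in the same round. Silence counts as a message, and message size is unbounded. The *local history* $r_i(t)$ of agent $i$ at time $t$ in a run $r$ consists of its initial state and of what it received on each channel in each of the rounds $1,\dots,t$. A *protocol*, which may depend on the network, determines messages and decisions as functions of the local history. A *run* is given by an input, a faulty set $F\in\mathfrak F$, and arbitrary messages sent by the members of $F$. All other agents are *correct* and follow the protocol.

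Knowledge $K_i$ has its usual meaning over the runs of the protocol [7]. Following [10], *hope* is
$$H_i\varphi := \mathit{correct}_i\to K_i(\mathit{correct}_i\to\varphi).$$
Thus, $H_i\varphi$ holds at $(r,t)$ iff $\varphi$ holds at every $(r',t)$ such that $i$ is correct in both runs and $r_i(t)=r'_i(t)$. *Common hope* $C_R\varphi$ (cf. [5]) holds iff $H_{i_1}\cdots H_{i_k}\varphi$ holds for all $k\ge1$ and $i_1,\dots,i_k\in R$. Since a faulty source can invent an observation, the fact to be disseminated is
$$\mathit{ev}:=\mathit{correct}_s\to(\mathit{input}=1).$$

**Definition 1.** Let $s\notin F\in\mathfrak F$. A protocol

1. *guarantees $\varphi$ at time $T$ against $F$* if $\varphi$ holds at time $T$ in every run with faulty set $F$ and input $1$;
2. *attains common hope* if $C_R\,\mathit{ev}$ holds at some time in every run with a correct source and input $1$;
3. *solves broadcast* if, in every run, all correct receivers eventually and irrevocably decide on the same bit, and this bit is the input whenever $s$ is correct.

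Items 2 and 3 assume no uniform time bound.

## 3 Scenes

We first remove the protocol from the analysis. The tool is the information-gathering tree [17, 1], used in the manner of a covering argument [8]. For complete networks, Reznik [18] gives an exact characterization in the same spirit.

Let $\Omega_T$ be the set of directed walks of length at most $T$ that start at $s$, including the trivial walk $s$. We allow $T=\infty$, in which case all finite walks are included. The extension of a walk $w$ by an agent $j$ is written $wj$.

**Definition 2.** A *$T$-scene* is a pair $(F,x)$ with $F\in\mathfrak F$ and a labelling $x\colon\Omega_T\to\{0,1\}$ such that $x(wj)=x(w)$ whenever $wj\in\Omega_T$ and $w$ ends outside $F$. If $s\notin F$, we call $x(s)$ the *value* of the scene.

The *view* of agent $i$ is the restriction of $x$ to the walks ending in $i$. Two scenes form an *$i$-step* if $i$ is correct and has the same view in both. A *$T$-chain* is a finite sequence of $T$-scenes in which any two consecutive scenes form an $i$-step for some receiver $i$. A *$T$-bridge* is a $T$-chain from a scene of value $0$ to a scene of value $1$.

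The label $x(w)$ is the bit that arrives when the input is passed along $w$. Scenes can be truncated to any smaller depth, and so can bridges. Every $T$-scene extends to an $\infty$-scene by copying labels.

In the *relay protocol*, $s$ initially holds its input as the bit for the walk $s$. In round $t+1$, each agent $j$ sends to all out-neighbors its bits for the walks of length $t$ that end in $j$. A recipient $i$ stores the bit received for $w$ as its bit for $wi$, reading a malformed message as all zeros.

**Lemma 3.**

(A) *Fix any protocol. For each $\infty$-scene $\sigma=(F,x)$, there is a run $r^\sigma$ with faulty set $F$ and input $x(s)$ such that $r^\sigma_i(t)$ depends only on $i$, $t$, and the view of $i$ in the truncation of $\sigma$ to depth $t$.*

(B) *Each run of the relay protocol induces an $\infty$-scene with the same faulty set and with $x(s)$ equal to the input. The history of a correct agent at time $t$ determines its view to depth $t$.*

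*Proof.* (A) For a labelling $y$ of the walks in $\Omega_t$ that end in $i$, define a history $h_i^t(y)$ recursively. Let $h_i^0(y)$ be the initial state of $i$, with input $y(s)$ if $i=s$. Obtain $h_i^{t+1}(y)$ from $h_i^t(y|_{\Omega_t})$ by appending, for each in-neighbor $j$, the message to $i$ that the protocol prescribes for the history $h_j^t(w\mapsto y(wi))$.

In $r^\sigma$, let each $j$ send to $i$ in round $t+1$ the message prescribed for $h_j^t(w\mapsto x(wi))$. By induction, $r_i^\sigma(t)$ is $h_i^t$ applied to the view of $i$. If $j\notin F$, then $x(wi)=x(w)$ for all $w$ ending in $j$, so $j$ follows the protocol.

(B) For $w$ ending in $j$, let $x(wi)$ be the bit for $w$ in the message from $j$ to $i$. Correct agents forward their bits unchanged. ∎

## 4 Zigzags

To refute a nested hope, one proposes a sequence of runs, each with its own faulty set. Two kinds of constraints restrict such a proposal. Within one run, a correct agent sends what it received. Between two consecutive runs, the agent that cannot distinguish them receives the same bits. Both constraints are equalities, so they propagate backward along messages as well as forward. The proposal is impossible precisely when they force the input of the last run to equal that of the first.

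**Definition 4 (Zigzag).** A *scenario* is a sequence $(F_0,i_1,F_1,\dots,i_k,F_k)$ with $k\geq 1$, all $F_h\in\mathfrak F$, $i_h\notin F_{h-1}\cup F_h$, and $s\notin F_0\cup F_k$. Form an undirected graph on $\{0,\dots,k\}\times\Omega_T$ by joining

- $(h,w)$ to $(h,wj)$ whenever $w$ ends outside $F_h$;
- $(h-1,w)$ to $(h,w)$ whenever $w$ ends in $i_h$.

A *$T$-zigzag* for the scenario is a path from $(0,s)$ to $(k,s)$ in this graph.

**Theorem 5 (Zigzag theorem).** *For any network, time $T\in\mathbb N$, agents $i_1,\dots,i_k$ with $k\ge 1$, and $F_0\in\mathfrak F$ with $s\notin F_0$, the following are equivalent:*

(a) *some protocol guarantees $H_{i_1}\cdots H_{i_k}\mathit{ev}$ at time $T$ against $F_0$;*

(b) *the relay protocol does so;*

(c) *every scenario of the form $(F_0,i_1,F_1,\dots,i_k,F_k)$ has a $T$-zigzag.*

*Proof.* Fix a scenario. The $\{0,1\}$-labellings of its graph that are constant on connected components are exactly the sequences of $T$-scenes $(F_h,x_h)$ in which scenes $h-1$ and $h$ form an $i_h$-step. Hence, the scenario has no $T$-zigzag iff some such sequence leads from value $1$ to value $0$.

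If (c) fails, extend the scenes of such a sequence to $\infty$-scenes. For any protocol, Lemma 3(A) turns them into runs that refute the formula at time $T$. Thus, (a) implies (c).

If (b) fails, unfolding the hope operators gives runs $r^0,\dots,r^k$ of the relay protocol with the following properties. The run $r^0$ has faulty set $F_0$ and input $1$. Agent $i_h$ is correct and has the same history at time $T$ in $r^{h-1}$ and $r^h$. The run $r^k$ has a correct source with input $0$. By Lemma 3(B), the corresponding scenario has no $T$-zigzag. Thus, (c) implies (b), which implies (a). ∎

For $k=1$, a zigzag exists iff some walk in $\Omega_T$ reaches $i_1$ and avoids $F_0\cup F_1$. Such a walk clearly gives a zigzag. If there is none, consider on each walk the first member of $F_0\cup F_1$ before its last position. Let $x_0$ be $0$ iff this member exists and lies in $F_0$. Let $x_1$ be $1$ iff it exists and does not lie in $F_0$. These labellings form an $i_1$-step from value $1$ to value $0$. Thus, $F_0=\varnothing$ gives the lock-step form of the multipede condition of [10] for fault-free runs, and arbitrary $F_0$ gives the $2f$-cut condition of [6, 13].

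**Corollary 6.** *Given a network, $F_0$, and $i_1,\dots,i_k$, it is decidable whether condition (a) of Theorem 5 holds for some $T$.*

*Proof.* There are finitely many scenarios to check, so it suffices to decide whether each has an $\infty$-zigzag. Regard $h$ as a control state and the channels of $w$ as a stack. The graph of Definition 4 is then the configuration graph of a pushdown system, for which reachability is decidable [3]. ∎

For common hope, one time bound must serve scenarios of all lengths.

**Theorem 7.** *For any network, the following are equivalent:*

(a) *some protocol attains common hope;*

(b) *some protocol solves broadcast;*

(c) *for some $T\in\mathbb N$, there is no $T$-bridge, that is, every scenario whose agents $i_h$ are receivers has a $T$-zigzag.*

*The least $T$ in (c) is the optimal worst-case number of rounds for broadcast.*

*Proof.* The two forms of (c) are equivalent by the proof of Theorem 5. That theorem also shows that (c) implies (a).

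*(c) implies (b).* Run the relay protocol for $T$ rounds. Receiver $i$ decides $1$ iff its view occurs in some $T$-scene in which $i$ is correct and which is joined by a chain to a scene of value $1$. For correct $i$, this happens iff the scene induced by the actual run is joined to a scene of value $1$. Hence, correct receivers agree. As there is no bridge, they decide on the input of a correct source.

*(b) implies (c).* Fix $F\in\mathfrak F$ and $i\in R\setminus F$. The $\infty$-scenes with faulty set $F$ form a closed, hence compact, subset of $\{0,1\}^{\Omega_\infty}$. Whether $i$ has decided by time $t$ in $r^\sigma$ depends on finitely many labels. These conditions therefore define an increasing open cover. By compactness, and since there are finitely many pairs $(F,i)$, some $T$ bounds the decision times in all runs $r^\sigma$. For any such $T$, agreement keeps the decision constant along a $T$-chain. The two ends of a bridge require different decisions, so there is no $T$-bridge. This also proves the last claim.

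*(a) implies (c).* Suppose there are $T$-bridges for all $T$. Let $X_T$ be the set of $\infty$-scenes whose truncation to depth $T$ is the last scene of a $T$-bridge. These sets are nonempty, closed, and decreasing, so they have a common element $\sigma$. For any protocol, $r^\sigma$ has a correct source with input $1$. By Lemma 3(A), common hope fails in it at every time. ∎

## 5 Mazes and Teams

We now build a network in which a chain of scenes must simulate a counter machine. The simulation proceeds along the chain, from one scene to the next, while the time $T$ limits only the size of the counters. A counter is a directed ring. The walks around the ring form an infinite path, and the counter's value is the position at which the labels on this path first switch from $1$ to $0$.

Chains can be traversed in both directions, so we start from an undirected form of the halting problem.

**Definition 8.** The *type* of $j\in\mathbb N$ is $\tau(j)=j \bmod 3$ if $j>0$, and $\tau(0)=\top$. The *residue* of the type $\top$ is $0$, and every other type is its own residue. Types of vectors are taken coordinatewise.

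A *maze* is a set $Q\subseteq\{\top,0,1,2\}^d$, with $d\ge2$, such that $(\top,\dots,\top)\in Q$ and all three residues occur among the first coordinates. Its *cells* are the vectors $z\in\mathbb N^d$ with $\tau(z)\in Q$. Two cells are *adjacent* if they differ by at most $1$ in every coordinate. A cell is *reachable* if a sequence of adjacent cells joins it to the origin.

We use the fact that it is $\Sigma^0_1$-complete to decide whether a deterministic two-counter machine halts when started with zero counters [15]. A step changes each counter by at most $1$. The change and the next instruction depend only on the current instruction and on which counters are zero.

**Lemma 9.** *From a two-counter machine $M$, one can compute a maze with the following properties. If $M$ halts, finitely many cells are reachable. Otherwise, the first coordinates of reachable cells are unbounded.*

*Proof.* Add a *clock*, a new first counter that is incremented in every step. A configuration is any pair $\gamma=(\ell,u)$ of an instruction and a vector $u\in\mathbb N^3$. Its *class* is $(\ell,\tau(u))$. Let $\gamma_0$ be the initial configuration. Call two classes *compatible* if they are equal or if some step leads from a configuration in one to a configuration in the other. This relation is computable, since a class determines the effect of the next step.

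For each unordered pair of incompatible classes, introduce an extra coordinate. It has value $0$ on one class of the pair, $2$ on the other, and $1$ on all remaining classes. If the pair contains the class of $\gamma_0$, give that class the value $0$. The *code* of $(\ell,u)$ is $u$ followed by the extra coordinates of its class. Let $Q$ consist of the types of all codes and the type of the origin.

A configuration and its successor have adjacent codes. Conversely, suppose the codes of $\gamma$ and $\gamma'$ are adjacent. Then their classes are compatible. If the classes are equal, the counters are congruent modulo $3$ and differ by at most $1$, so $\gamma=\gamma'$. Otherwise, without loss of generality, some step leads from the class of $\gamma$ to the class of $\gamma'$. The successor of $\gamma$ then has the same instruction and the same counter residues as $\gamma'$. The counters of both are within $1$ of those of $\gamma$, so this successor is $\gamma'$.

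A cell adjacent to a code or to the origin is again a code or the origin. Indeed, its extra coordinates are at most $3$ and have types in $\{\top,1,2\}$, so they are determined by their types. Further, the code of $\gamma_0$ lies in $\{0,1\}^d$. It is therefore adjacent to the origin and to every cell adjacent to the origin. Hence, the reachable cells are the origin and the codes of configurations joined to $\gamma_0$ by steps taken in either direction.

If $M$ does not halt, the clock is unbounded. Suppose $M$ halts in a configuration $\eta$ after $t$ steps. By determinism, the set of configurations whose computation ends in $\eta$ is closed under steps in both directions. Since clocks are nonnegative, each of them reaches $\eta$ within $t$ steps. So this set is finite. ∎

**Definition 10.** A *team network* has a source $\mu$ without incoming channels, two receivers $\rho_1,\rho_2$ without outgoing channels, and one or more disjoint nonempty *teams* of other agents. Every in-neighbor of a receiver belongs to a team. A faulty set is admissible iff it is contained in one team.

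A *$T$-sweep* is a $T$-chain from the fault-free scene with all labels $0$ to the fault-free scene with all labels $1$ such that the first step is a $\rho_1$-step and $\mu$ has label $1$ in all scenes but the first.

**Lemma 11.** *From a maze, one can compute a team network such that:*

(A) *if the first coordinates of reachable cells are unbounded, there is a $T$-sweep for every $T\in\mathbb N$;*

(B) *if finitely many cells are reachable, there is no $T$-sweep for any sufficiently large $T$.*

*Proof.* For each coordinate $a\in\{1,\dots,d\}$, take three agents $P_{a,0},P_{a,1},P_{a,2}$ that belong to no team, with the second index read modulo $3$. Connect them by

- a *link* $(a,\top)$ from $\mu$ to $P_{a,0}$;
- a *link* $(a,j)$ from $P_{a,j-1}$ to $P_{a,j}$, for $j=0,1,2$;
- two *reports* from each $P_{a,j}$, one to each receiver.

There is one team for each $q\in Q$. For every $a$, it *controls* the link $(a,q_a)$ and both reports of $P_{a,j}$, where $j$ is the residue of $q_a$. One further team $*$ controls all links and reports with $a\ge2$. Each link or report is a directed path whose inner vertices are new agents, one from each team that controls it. Every report is controlled by some team, so this is a team network.

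*Track* $a$ is the infinite walk that starts at $\mu$, follows $(a,\top)$, and then circles the $a$-th ring. Let $p_{a,0},p_{a,1},\dots$ be its prefixes that end in one of the agents $P_{a,j}$. Thus, $p_{a,j}$ ends in $P_{a,j}$, and its last link is $(a,\tau(j))$. Two facts follow from Definition 2.

**(F1)** The label of $p_{a,j}$ differs from that of $p_{a,j-1}$ (from that of $\mu$ if $j=0$) only if the faulty team controls $(a,\tau(j))$.

**(F2)** Suppose that $\Omega_T$ contains the extensions of $p_{a,j}$ by both reports. Then the label of $p_{a,j}$ changes in a step only if the faulty team of one of the two scenes controls the reports of $P_{a,j}$.

*Statement (A).* For a cell $z$, let $S(z)$ be the following scene, truncated to depth $T$. Team $\tau(z)$ is faulty, and $\mu$ has label $1$. On each track $a$, the team's agent on the last link of $p_{a,z_a}$ changes the label to $0$. All other labels are copied. Thus, $p_{a,j}$ and its reports have label $1$ iff $j<z_a$. The all-zero scene and $S(0)$ form a $\rho_1$-step.

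Let $z$ and $z'$ be adjacent. In $S(z)$, the faulty team controls the reports of each $p_{a,z_a}$. By a $\rho_2$-step, it can therefore give $\rho_1$ the view in which $p_{a,j}$ is reported as $1$ iff $j<\max(z_a,z'_a)$. The same can be done in $S(z')$. The two modified scenes form a $\rho_1$-step. Hence, $S(z)$ and $S(z')$ are joined by a chain.

In this way we reach $S(z)$ with $z_1>T$. All walks of $\Omega_T$ that enter the first ring now have label $1$. There is consequently a scene with faulty team $*$ in which $\mu$, all tracks, and all reports to $\rho_2$ have label $1$, while $\rho_1$ keeps its view from $S(z)$. It forms a $\rho_1$-step with $S(z)$ and a $\rho_2$-step with the all-one scene.

*Statement (B).* Let $B$ bound all coordinates of reachable cells. Take $T$ so large that (F2) applies to all $p_{a,j}$ with $j\le B+2$. Suppose $\sigma_0,\dots,\sigma_k$ is a $T$-sweep. For $h\ge1$, enlarge the faulty set of $\sigma_h$ to a whole team. The result is still a chain.

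Say that a scene with $x(\mu)=1$ *sits at* a cell $z$ if its team is $\tau(z)$ and, for every $a$, the first walk among $p_{a,0},p_{a,1},\dots$ with label $0$ is $p_{a,z_a}$. If $z_a\le B$, then (F1) implies that $p_{a,z_a+1}$ and $p_{a,z_a+2}$ also have label $0$. We show by induction that every $\sigma_h$ with $h\ge1$ sits at a reachable cell. This is a contradiction, since $\sigma_k$ has no label $0$.

Assume that $\sigma_h$ sits at a reachable cell $z$, or that $h=0$ and $z=0$. In either case, each track $a$ has zeros at the positions $z_a,z_a+1,z_a+2$, which have different residues. On track $1$, every team controls the reports of at most one residue. By (F2), one of these three zeros survives in $\sigma_{h+1}$. By (F1), the team of $\sigma_{h+1}$ controls a link of track $1$, so it is not $*$. Now the same argument applies to all tracks. It follows that $\sigma_{h+1}$ sits at a cell $z'$ with $z'_a\le z_a+2$ for all $a$.

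Let $h=0$. If $z'_a\in\{1,2\}$, the label of $p_{a,0}$ has changed, although $\sigma_0$ is fault-free and team $\tau(z')$ does not control the reports of $P_{a,0}$. Hence, $z'=0$.

Let $h\ge1$, and put $j=\min(z_a,z'_a)$ and $j'=\max(z_a,z'_a)$. Suppose that $j'\ge j+2$. Then the label of $p_{a,j+1}$ changes in this step. By (F2), $j+1$ is congruent to $j$ or $j'$ modulo $3$. So $j'\equiv j+1$, and therefore $j'\ge j+4$. But then the label of $p_{a,j+2}$ changes too, although $j+2$ is congruent to neither $j$ nor $j'$. This contradicts (F2). Thus, $z'$ is adjacent to $z$. ∎

## 6 Undecidability of Common Hope

It remains to enforce teams by a threshold. Merging a team into one agent does not work, because that agent would pass information between its different positions in the network. Instead, we make corrupting a whole team cost exactly one additional fault.

For a team $A$, let $|A|-1$ *watchers* listen to all members of $A$ and publish what they hear. Suppose that the members of $A$ receive conflicting bits and that the adversary must hide this conflict. It must then corrupt all watchers or all of $A$, and the second option costs one fault more than the first. With one fault to spare, the adversary can afford exactly one team.

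The difficulty is to force the adversary into this position. We use exactly $2f$ watchers in total, which prevents any of them from publishing a conflict anywhere on a bridge. Further watchers compare four copies of the input. Their numbers force every bridge to change these copies one at a time, passing from a scene with no spare fault, through scenes with one spare fault, to another scene with none.

**Lemma 12 (Threshold construction).** *From a team network $\mathcal N$, one can compute a number $f$ and a network $\mathcal N'$ with two receivers such that:*

(A) *some agents of $\mathcal N'$, other than the source and the receivers, are designated as trusted, and the admissible faulty sets are all sets of at most $f$ untrusted agents;*

(B) *for every integer $T\ge4$, $\mathcal N'$ has a $(T+1)$-bridge iff $\mathcal N$ has a $T$-sweep.*

*Proof.* Let the teams be $A_1,\dots,A_g$, and let $A$ be their union. Put
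$$m:=|A|,\qquad c:=m+g+1,\qquad f:=5c+1.$$
Add to $\mathcal N$ a new source $s$, agents $b_1,b_3,b_4$, and an agent $L$. Write $b_2:=\mu$. Add channels

- from $s$ to $b_1,b_2,b_3,b_4$;
- from $b_1$ and $b_3$ to $\rho_1$, and from $b_2$ and $b_4$ to $\rho_2$;
- from $b_1$ and $b_4$ to every member of $A$;
- from $L$ to both receivers.

Finally, add the following disjoint sets of watchers. The only outgoing channel of a watcher leads to $L$.

| Set | In-neighbors of each member | Size of each set |
|---|---|---|
| $V_{12}$, $V_{34}$ | $b_i$ and $b_j$, for $V_{ij}$ | $2c+1$ |
| $V_{13}$, $V_{24}$ | $b_i$ and $b_j$, for $V_{ij}$ | $c$ |
| $V_{23}$ | $b_2$ and $b_3$ | $2c$ |
| $V_{14}$ | $b_1$ and $b_4$ | $2g$ |
| $D_q$, for $q=1,\dots,g$ | all members of $A_q$ | $\lvert A_q\rvert-1$ |
| $V_s$ | $s$ | $c+1$ |

Let $D=\bigcup_qD_q$. Then $|V_{14}|+|D|=m+g=c-1$, so there are $10c+2=2f$ watchers. The untrusted agents are $s$, the receivers, the watchers, and the members of $A$. For a scene of $\mathcal N'$, write $\beta=\beta_1\beta_2\beta_3\beta_4$, where $\beta_i=x(sb_i)$.

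**From a bridge to a sweep.** Fix a $(T+1)$-bridge. We will use the following observation twice.

> $(\dagger)$ A set that contains all of $A_q$ or all of $D_q$ has at least $|D_q|$ members in $A_q\cup D_q$. If it meets $A_q$, it has at least $|D_q|+1$.

*Step 1: each watcher publishes a single bit.* The agent $L$ is trusted and has channels to both receivers. Hence, each walk of length at most $4$ that ends in $L$ has the same label throughout the bridge. Let $F^0$ and $F^1$ be the faulty sets of the two end scenes. Each such walk meets $F^0\cup F^1$, since otherwise its label would be $0$ at one end and $1$ at the other.

The walks $svL$ and $sb_ivL$ show that $F^0\cup F^1$ contains $V_s$ and every $V_{ij}$. The walks $sb_1yvL$, with $y\in A_q$ and $v\in D_q$, show that it contains all of $A_q$ or all of $D_q$. Since $|F^0|+|F^1|\le2f$, it follows from $(\dagger)$ that $F^0$ and $F^1$ partition the set of watchers.

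Thus, each watcher $v$ is correct in one end scene, in which all non-watchers are correct too. All walks of length at most $4$ that end in $vL$ have the same label in that scene. They therefore have this same label in every scene of the bridge.

*Step 2: counting faults.* Consider any scene of the bridge. If $\beta_i\ne\beta_j$, every $v\in V_{ij}$ is faulty, since otherwise $sb_ivL$ and $sb_jvL$ would have different labels. If $\beta_1\ne\beta_4$, the walks $sb_1yvL$ and $sb_4yvL$ show likewise that, for each $q$, all of $A_q$ or all of $D_q$ is faulty. If $\beta$ is not constant, $s$ is faulty.

Using $(\dagger)$, we obtain the following lower bounds, in which the pair $14$ contributes $c-1$. The table lists all nonconstant $\beta$ up to complementation.

| $\beta$ | Pairs that differ | Minimum number of faults |
|---|---|---|
| $1000$ | $12,\ 13,\ 14$ | $4c+1=f-c$ |
| $1100$ | $13,\ 14,\ 23,\ 24$ | $5c=f-1$ |
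| $1110$ | $14,\ 24,\ 34$ | $4c+1=f-c$ |
| $0100$ | $12,\ 23,\ 24$ | $5c+2>f$ |
| $0010$ | $13,\ 23,\ 34$ | $5c+2>f$ |
| $1001$ | $12,\ 13,\ 24,\ 34$ | $6c+3>f$ |
| $1010$ | $12,\ 14,\ 23,\ 34$ | $7c+2>f$ |

The last four rows and their complements cannot occur. In the first three rows, $(\dagger)$ raises the bound by one for each team that has a faulty member.

*Step 3: locating the sweep.* A $\rho_1$-step preserves $\beta_1$ and $\beta_3$, and a $\rho_2$-step preserves $\beta_2$ and $\beta_4$. In particular, no step changes both $\beta_2$ and $\beta_3$.

Let $\sigma_k$ be the first scene with $\beta_2=\beta_3=1$, and let $\sigma_0$ be the last earlier scene with $\beta_2=\beta_3=0$. There is at least one scene between them. The intermediate scenes $\sigma_1,\dots,\sigma_{k-1}$ have $\beta_2\ne\beta_3$. By Step 2, either all of them have $\beta=1100$ or all have $\beta=0011$. Reversing the bridge and complementing all labels gives a bridge in which a segment of the second kind becomes one of the first kind. So assume that they have $\beta=1100$.

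The step from $\sigma_0$ changes $\beta_2$, so it is a $\rho_1$-step. As $1001$ is excluded, $\sigma_0$ has $\beta=1000$. The step to $\sigma_k$ changes $\beta_3$, so it is a $\rho_2$-step. As $0110$ is excluded, $\sigma_k$ has $\beta=1110$.

For $v\in V_{23}$, the walk $sb_2vL$ has the same label in $\sigma_0$ and $\sigma_k$, whereas $\beta_2$ differs. Hence, each of these $2c$ watchers is faulty in at least one of the two scenes. They were not counted in the corresponding rows of the table. The two faulty sets thus already account for $2(f-c)+2c=2f$ faults, so neither contains a team member. In each intermediate scene, at most one team has a faulty member.

Now label each walk $w$ of $\mathcal N$ of length at most $T$ by the label of $sw$, and keep only the team members in each faulty set. This turns $\sigma_0,\dots,\sigma_k$ into a $T$-chain of $\mathcal N$. Its end scenes are fault-free, and its first step is a $\rho_1$-step. The label of $\mu$ is $0$ in the first scene and $1$ afterwards. It is therefore a $T$-sweep.

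**From a sweep to a bridge.** Let $(F_0,x_0),\dots,(F_k,x_k)$ be a $T$-sweep. Let $U_1$ consist of $V_{12}$, $V_{13}$, $c$ members of $V_{23}$, $g$ members of $V_{14}$, and $c-g$ members of $V_s$. Let $U_0$ consist of all other watchers, so that $D\subseteq U_0$. Both sets have size $f$. Call $e$ the *claim* of the watchers in $U_e$, and put $U_e^-=U_e\setminus(V_s\cup D)$. Then $|U_e^-|=4c+1+g$ for both $e$.

In all scenes below, we use the following conventions.

- A faulty watcher sends its claim on every walk.
- A faulty source has label $0$, sends $\beta_i$ to $b_i$, and sends each member of $V_s$ its claim.
- A faulty team member sends $0$ to watchers.
- All other labels are copied, except as stated in the last column.

| Scene | $\beta$ | Faulty set | Further changes |
|---|---|---|---|
| I | $0000$ | $U_1$ | none |
| II | $0000$ | $\{s\}\cup U_1^-\cup A$ | members of $A$ send $1$ to $\rho_2$ on walks through $b_1$ |
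| III | $1000$ | $\{s\}\cup V_{12}\cup V_{13}\cup V_{14}\cup D\cup(V_{23}\cap U_1)$ | none |
| IV$_h$ | $1100$ | $\{s\}\cup V_{13}\cup V_{14}\cup V_{23}\cup V_{24}\cup(D\setminus D_q)\cup A_q$ | $sw$ has label $x_h(w)$ for each walk $w$ of $\mathcal N$ |
| V | $1110$ | $\{s\}\cup V_{14}\cup V_{24}\cup V_{34}\cup D\cup(V_{23}\cap U_0)$ | none |
| VI | $1111$ | $\{s\}\cup U_0^-\cup A$ | members of $A$ send $0$ to $\rho_1$ on walks through $b_4$ |
| VII | $1111$ | $U_0$ | none |

Here $h=1,\dots,k$, and $A_q$ is a team containing $F_h$. Every faulty set has exactly $f$ members. For II and VI, this is the identity $1+(4c+1+g)+m=f$. For III, IV$_h$, and V, it follows from the counts in Step 2.

In every row, each correct watcher receives only labels equal to its claim. Hence, the receivers always see the same labels on walks through $L$. The rest of a receiver's view consists of its two bits $\beta_i$ and of walks that reach it from a member of $A$. Comparing these parts shows that

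- I–II, III–IV$_1$, and V–VI are $\rho_1$-steps;
- II–III, IV$_k$–V, and VI–VII are $\rho_2$-steps;
- IV$_h$–IV$_{h+1}$ is a step for the same receiver as in the sweep.

For III–IV$_1$, we use that $x_0\equiv0$ and that the sweep begins with a $\rho_1$-step. For IV$_k$–V, we use $x_k\equiv1$. Scene I has value $0$ and scene VII has value $1$, so this is a $(T+1)$-bridge. ∎

Trusted agents are removed by the standard technique of simulating one agent by a committee (cf. [9]). We use the following result of Pease, Shostak, and Lamport [17]. If at most $f$ of $3f+1$ fully connected agents are faulty, then in $f+1$ rounds the correct ones can agree on a value, which is their common proposal whenever they have one.

**Lemma 13.** *From a network $\mathcal N'$ as in Lemma 12(A), one can compute an $f$-network $\mathcal N''$ with the same source and receivers such that broadcast is solvable in $\mathcal N''$ iff it is solvable in $\mathcal N'$.*

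*Proof.* Replace each trusted agent $u$ by a fully connected committee $C_u$ of $3f+1$ agents. For untrusted $u$, put $C_u=\{u\}$. Replace each channel from $u$ to $u'$ by all channels from $C_u$ to $C_{u'}$.

Given a protocol for $\mathcal N''$, let each agent of $\mathcal N'$ simulate its whole committee, bundling the messages on each channel. Every run of $\mathcal N'$ then yields a run of $\mathcal N''$ with the same faulty set, input, and decisions.

Conversely, take a protocol for $\mathcal N'$. We simulate each of its rounds by $f+2$ rounds, maintaining that all correct members of $C_u$ hold the same simulated history of $u$. First, each member of $C_u$ sends the message from $u$ to $u'$ to all members of $C_{u'}$. Each recipient takes the majority of the copies from $C_u$. If $u$ is trusted or correct, the result is the prescribed message. Next, for trusted $u'$, the committee $C_{u'}$ agrees on each incoming message, with all these agreements run in parallel. This preserves prescribed messages. If the sender is untrusted and faulty, it yields some common message, which that sender was free to send.

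The simulated run is thus a run of $\mathcal N'$ whose faulty set consists of the faulty untrusted agents. The receivers adopt their simulated decisions. ∎

**Theorem 14 (Main theorem).** *Consider deterministic lock-step protocols without signatures. Given a number $f$ and a directed $f$-network with two receivers, it is $\Sigma^0_1$-complete, and hence undecidable, whether some protocol attains common hope. The same holds for the solvability of broadcast.*

*Proof.* The two problems coincide by Theorem 7. For each $T$, there are finitely many $T$-scenes, so the existence of a $T$-bridge is decidable. Hence, both problems are in $\Sigma^0_1$.

Given a two-counter machine $M$, apply Lemmas 9, 11, 12, and 13 to obtain a maze and networks $\mathcal N$, $\mathcal N'$, and $\mathcal N''$. If $M$ halts, then for large $T$ the network $\mathcal N$ has no $T$-sweep, so $\mathcal N'$ has no $(T+1)$-bridge. By Theorem 7, broadcast is solvable in $\mathcal N'$, and hence in $\mathcal N''$. If $M$ does not halt, then $\mathcal N$ has $T$-sweeps for all $T$. So $\mathcal N'$ has bridges of every depth, and broadcast is solvable in neither $\mathcal N'$ nor $\mathcal N''$. ∎

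Two is the least possible number of receivers. With one receiver, every bridge shortens to a single step, and the cut condition after Theorem 5 applies. Note also that transmission is easy in $\mathcal N''$. Each receiver is joined to the source by $3f+1$ internally disjoint paths of length two, through $C_{b_1}$ or $C_{b_2}$, and so obtains the input of a correct source in two rounds. The undecidability comes entirely from the requirement that the two receivers agree.

**Corollary 15.** *For directed $f$-networks with two receivers, with $f$ unrestricted:*

(A) *no computable function of the number of agents bounds the number of rounds needed for broadcast in all networks where it is solvable;*

(B) *every sound proof system with mechanically checkable proofs fails to prove the impossibility of broadcast in some network where it is impossible.*

*Proof.* Given a bound as in (A), one could decide solvability by testing for a bridge of that depth. Given a proof system contradicting (B), one could enumerate the unsolvable instances, and the solvable ones are enumerable already. Both conclusions contradict Theorem 14. ∎

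In particular, no effectively checkable class of cuts, partitions, or finite coverings accounts for all impossibilities of broadcast in these networks.

## 7 Conclusions

For lock-step byzantine networks, zigzags determine exactly which nested hopes can be guaranteed and when. They do not refer to a protocol, and for each given nesting they yield a decision procedure. Common hope is characterized by the same structure, but its attainability is undecidable. The translation of knowledge into checkable communication patterns therefore extends to every finite level of hope and fails at the limit.

The reduction uses directed channels and receivers that cannot send, and its value of $f$ grows with the simulated machine. We do not know whether the problem is decidable for each fixed $f$, even for $f=1$. Our characterization concerns the existence of a synchronous protocol, so it does not settle the conjecture of [10] about sufficient conditions in a given asynchronous run. It also remains open whether the undecidability extends to eventual forms of common hope in asynchronous networks.
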